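# The Power of $L_2$-Type Goodness-of-Fit Tests Against Local Departures with Functional Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* A sample of $n$ random functions on $[0,1]^d$, $d\le4$, is observed with Gaussian errors on a common product grid of $p$ points. A linear parametric model is tested for the mean, which is twice differentiable. Degras (2011) proposed a supremum test that detects departures whose uniform size is of larger order than $n^{-1/2}$, and expected it to outperform tests based on $L_2$ distances. We find, up to constants, the smallest uniform departure detectable by any test whose acceptance region is an ellipsoid chosen from the centered curves. Suppose the curves are $\beta$-Hölder in $q$th mean, $0<\beta<1$, with unknown law. On a fine enough grid, such a test can reach the rate $n^{-1/2}$ if and only if $\beta>d/2$ when $q=2$, and if and only if $\beta>d/4$ when $q=4$. With errors of fixed variance it needs $p\gtrsim n^{3d/8}$, whereas the supremum test needs about $n^{d/4}\log n$ points. For Gaussian curves we also find the thresholds for polynomial statistics of every fixed degree.

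## 1. Introduction

A goodness-of-fit test for a regression model must turn a residual curve into a number. Sums of squares are the usual choice, and supremum norms are recommended when the lack of fit may be confined to a small region. Sums of squares can, however, be weighted, filtered and whitened in many ways. To justify the recommendation one needs a bound that applies to all of them.

For a single signal in white noise, optimal testing against supremum norm alternatives is well understood (Lepski and Tsybakov, 2000; Ingster and Suslina, 2003). The weakness of chi-square statistics against concentrated signals motivates the tests of Fan (1996) and Lepski and Spokoiny (1999). Kock and Preinerstorfer (2023) describe the alternatives detected by each $\ell_r$ norm in a sequence model. In a related estimation problem, Cai and Low (2005) compare the best quadratic rule with the best unrestricted one.

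With functional data the dominant noise is a continuous process, so its fine scales can be amplified at little cost. Replication also allows its covariance to be estimated. In this setting Degras (2011) derived a test from a simultaneous confidence band (SCB) and showed that it detects smooth departures of uniform size $\eta_n$ as soon as $\sqrt n\,\eta_n\to\infty$. In simulations with Ornstein–Uhlenbeck curves it clearly beat the pseudo-likelihood ratio test of Azzalini and Bowman (1993). Section 7 of that paper predicts a similar advantage over other tests built from residual sums of squares or $L_2$ distances.

Supremum norm inference was developed further by Cao, Yang and Todem (2012) and Dette, Kokot and Aue (2020). Berger, Hermann and Holzmann (2024) obtained the optimal uniform rate of estimation. Recent tests for the mean under sparse designs include Patilea and Saidi (2026) and Mostafaiy and Dawood (2026). We know of no result on the best performance of $L_2$-type tests against uniform alternatives with functional data.

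This paper determines that performance, including logarithmic factors, for $C^2$ means and curves that are Hölder of order $\beta\in(0,1)$ in $q$th mean, $2\le q\le4$. The prediction of Degras turns out to have a sharp range of validity. Every $L_2$-type test misses the parametric rate if the curves are too rough, their tails too heavy, or a noisy grid too coarse. Outside these cases an explicit $L_2$-type test attains it. Both outcomes occur for Ornstein–Uhlenbeck curves. In the noiseless setting of Degras's simulations, an $L_2$-type test even detects bumps against which the SCB test has no asymptotic power beyond its level.

Several ingredients are borrowed. Our test combines the ridge-regularized Hotelling statistic of Chen et al. (2011) with cross products in the manner of Chen and Qin (2010). Hagrass, Sriperumbudur and Li (2024) show a benefit of such regularization for kernel tests. One lower bound follows the method used for the noise sensitivity of polynomial threshold functions (Diakonikolas et al., 2014; Harsha, Klivans and Meka, 2014). The other uses rare observations, as in Bahadur and Savage (1956) and Devroye et al. (2016). The value $d/2$ also appears in the work of Schölpple and Steinwart (2023) on Hilbert spaces that contain Hölder spaces.

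Section 2 defines the model and the classes of tests. Section 3 gives the separation rates, and Section 4 uses them for a comparison with the SCB test. Section 5 is a discussion, and the Appendix contains the proofs.

## 2. Model and classes of tests

We observe
$$Y_{ij}=\mu(x_j)+Z_i(x_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p, \tag{2.1}$$
where the $Z_i$ are independent copies of a centered process $Z$ on $[0,1]^d$ and $1\le d\le4$. Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Fix $A,B>0$, $\beta\in(0,1)$ and $q\in[2,4]$, and assume the following.

- **(A.1)** The null model $\mathcal M$ is a finite-dimensional subspace of $C^2([0,1]^d)$.
- **(A.2)** For all $x,x'$, $\|Z(x)\|_q\le A$ and $\|Z(x)-Z(x')\|_q\le A|x-x'|^\beta$.
- **(A.3)** The design is a product grid. Its $r$th factor consists of the quantiles of orders $(i-1/2)/p_r$, $1\le i\le p_r$, of a continuous positive density $f_r$ on $[0,1]$. Thus $p=\prod_rp_r$. We assume $p_*=\min_rp_r\to\infty$ as $n\to\infty$.
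- **(A.4)** The vectors $(\varepsilon_{ij})_{j\le p}$ are independent $N(0,\mathbf V)$ and independent of the $Z_i$. The eigenvalues of $\mathbf V$ are at most $\nu^2$, where $\nu\in[0,A]$ may depend on $n$.

Let $\mathcal P(\beta,q)$ be the set of noise laws allowed by (A.2) and (A.4). Let $\mathcal G(\beta)$ consist of the members of $\mathcal P(\beta,4)$ with Gaussian $Z$. For a suitable $A$, (A.2) with $q=2$ follows from the pathwise condition used by Degras (2011),
$$\mathbb E\|Z\|_{C^\beta}^2<\infty . \tag{2.2}$$

Let $P$ be the orthogonal projection onto $\mathcal M$ for the density $\prod_rf_r$. We test
$$H_0:\ \mu\in\mathcal M\qquad\text{against}\qquad H_1(\eta):\ \|\mu\|_{C^2}\le B,\quad\|\mu-P\mu\|_\infty\ge\eta .$$

Let $\overline Y\in\mathbb R^p$ be the average of the vectors $Y_i=(Y_{ij})_{j\le p}$. Call a quantity *invariant* if it is a measurable function of the centered curves $Y_i-\overline Y$ and of an independent randomization. For a positive semidefinite matrix $Q$, put $\|y\|_Q=(y^\top Qy)^{1/2}$.

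An ***$L_2$-type test*** rejects when
$$\|\overline Y-z\|_Q>c, \tag{2.3}$$
where $Q$, $z$ and $c$ are invariant. We denote this class by $\mathcal E$. It contains tests based on weighted $L_2$ or Sobolev norms of smoothed residuals, on principal component scores, and on Hotelling statistics. Their critical values may come from the sample covariance or from resampling the centered curves.

A ***test of degree $k$*** accepts when $F(\overline Y)\in K$, where $F$ is a polynomial of degree at most $k$, $K$ is an interval, and both are invariant. We denote this class by $\mathcal T_k$. The class $\mathcal T_2$ contains $\mathcal E$. It also contains tests that compare a ratio of two residual sums of squares with an invariant critical value.

Fix $\alpha\in(0,1/10)$. The *separation* $\eta_n^*(\mathcal T,\mathcal P)$ is the infimum of the $\eta$ for which some test in $\mathcal T$ has both error probabilities at most $\alpha$, uniformly over $H_0$, $H_1(\eta)$ and $\mathcal P$. The test may depend on the constants in the assumptions.

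The letters $C$ and $\kappa$ denote large and small positive constants, free of $n$, of the grid sizes and of $\nu$. The symbols $\asymp$ and $\gtrsim$ refer to such constants, and $n$ is assumed large.

## 3. Separation rates

For small $t>0$, $s\in\mathbb R$ and $0<\gamma\le1$, define
$$\rho(t,s,\gamma)=\begin{cases}t,&s<0,\\ t\,|\log t|^{\gamma},&s=0,\\ t^{2/(2+s)},&s>0.\end{cases}$$

**Theorem 1.** *Under (A.1)–(A.4), $\eta_n^*(\mathcal E,\mathcal P(\beta,q))\asymp r_n$, where*
$$r_n=\rho\Big(n^{-1/2},\frac d4-\beta,\frac34\Big)+\rho\Big(n^{1/q-1},\frac d2-\beta,1\Big)+\Big(\frac{\nu^2}{np}\Big)^{4/(8+3d)}+p_*^{-2}. \tag{3.1}$$

*Remarks.*

1. *Origin of the terms.* A $C^2$ bump of width $h$ has height up to $h^2$ and can occupy any of $N=h^{-d}$ positions. The noise at that scale has size $n^{-1/2}\{h^\beta+\nu(ph^d)^{-1/2}\}$. A whitened sum of squares sees the bump only when it exceeds the noise by a factor $N^{1/4}$. This explains the first and third terms. Next, curves too rare to appear in the sample can offset the mean by $n^{1/q-1}h^\beta$ at all $N$ positions, leaving no trace in the centered data. An ellipsoid that tolerates these offsets also tolerates a single bump $N^{1/2}$ times higher. This explains the second term. The fourth comes from bumps between design points.

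2. *Unrestricted tests.* Take independent errors of fixed variance and a uniform bound in (2.2), with any positive exponent. The estimator of Berger et al. (2024) then has uniform risk of order
$$n^{-1/2}+\Big(\frac{\log(np)}{np}\Big)^{2/(4+d)}+p_*^{-2},$$
and thresholding its distance to $\mathcal M$ gives a test with this separation. All processes in our lower bounds satisfy (2.2), with a uniform bound, for every exponent below $\beta$. The losses in (3.1) are therefore caused by the form of the test.

3. *Higher moments.* For $q=4$, a comparison of exponents shows that the second term of (3.1) is at most a constant times the first. The other three lower bounds come from Gaussian laws. Hence moments beyond the fourth, or even normality, do not improve the rate.

For Gaussian curves the obstruction extends to indefinite quadratic forms, to higher degrees and to combinations of tests. Put
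$$r_{n,k}=\rho\Big(n^{-1/2},\frac d{2k}-\beta,1-\frac1{2k}\Big)+\Big(\frac{\nu^2}{np}\Big)^{2k/(4k+d(k+1))}+p_*^{-2}.$$

**Theorem 2.** *Assume (A.1), (A.3) and (A.4), and fix $k\ge1$.*

*(i) There is a law in $\mathcal G(\beta)$, with $\mathbf V=\nu^2\mathbf I$ and $Z$ not depending on $n$, under which the following holds for $0<\delta\le\kappa$. Every rule of level $\alpha$ that is a function of the decisions of $R$ tests of degree $k$ has power at most*
$$\alpha+CR\,\delta^{2/(2k+1)}$$
*at some point of $H_1(\kappa\delta r_{n,k})$. If the first term of $r_{n,k}$ is deleted, the same is true for every Gaussian $Z$.*

*(ii) If $\beta\ne d/(2k)$ or $k=2$, then $\eta_n^*(\mathcal T_k,\mathcal G(\beta))\asymp r_{n,k}$. Otherwise the lower bound holds as stated, and the upper bound holds with the exponent of the logarithm replaced by $1$.*

Part (i) concerns a single law, so it applies even if the covariance is known. It also shows that combining $n^{o(1)}$ quadratic tests, for instance over a dyadic set of bandwidths, gains at most a factor $n^{o(1)}$ in separation.

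## 4. Applications

### 4.1 Detection at the parametric rate

Comparing each term of the rates with $n^{-1/2}$ gives the following.

**Corollary 1.** *Assume (A.1)–(A.4).*

*(i) $\eta_n^*(\mathcal E,\mathcal P(\beta,q))=O(n^{-1/2})$ if and only if $p_*\gtrsim n^{1/4}$, $p\gtrsim\nu^2n^{3d/8}$, and*
$$\begin{cases}\beta>d/2,&q=2,\\ \beta>d/4\ \text{ and }\ \beta\ge d/2-2+4/q,&2<q\le4.\end{cases}$$

*(ii) $\eta_n^*(\mathcal T_k,\mathcal G(\beta))=O(n^{-1/2})$ if and only if $p_*\gtrsim n^{1/4}$, $p\gtrsim\nu^2n^{d(k+1)/(4k)}$ and $\beta>d/(2k)$.*

For curves, the critical smoothness in (i) falls from $1/2$ to $1/4$ as $q$ grows from $2$ to $16/7$. For surfaces it falls from $1$ to $1/2$ as $q$ grows from $2$ to $8/3$.

The guarantee for the SCB test is stated for each fixed law. Suppose that $d\le2$, that (2.2) holds, and that $Z-PZ$ has positive variance everywhere. Suppose also that $n=o(p_*^4)$ and that the bandwidth satisfies $n|h|^4\to0$ and $p\prod_rh_r/\log p\to\infty$. By Corollary 1 of Degras (2011), the SCB test then has asymptotic level $\alpha$ and is consistent against $H_1(\eta_n)$ whenever $\sqrt n\,\eta_n\to\infty$. The next result shows that $L_2$-type tests cannot offer even this non-uniform guarantee when $\beta\le d/2$.

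**Theorem 3.** *Assume (A.1), (A.3) and (A.4), with given error covariances. Let $\beta\in(0,1)$, $\beta\le d/2$, and*
$$\eta_n=o\big(\rho(n^{-1/2},d/2-\beta,1)\big).$$
*Fix a centered process $Z^{(0)}$ satisfying (2.2). Consider all $Z=Z^{(0)}+Z'$, where $Z'$ is centered, independent of $Z^{(0)}$, and satisfies (2.2). No sequence of $L_2$-type tests has, for every such $Z$, both asymptotic level at most $\alpha$ and minimal power over $H_1(\eta_n)$ tending to one.*

The condition on $\eta_n$ allows $\sqrt n\,\eta_n\to\infty$, at a polynomial speed if $\beta<d/2$. The freedom to choose $Z^{(0)}$ shows that degenerate variances play no role.

### 4.2 Ornstein–Uhlenbeck curves

Let $d=1$ and let $Z$ be Gaussian with covariance $\sigma^2e^{-\lambda|x-x'|}$, where $\sigma,\lambda>0$. Then $\beta=1/2$. The variance of $Z-PZ$ is positive, because this covariance is strictly positive definite on signed measures. We run the SCB test with a bandwidth as in Section 4.1.

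**Corollary 2.** *Assume (A.1), (A.3) and (A.4) with $\mathbf V=\nu^2\mathbf I$.*

*(i) Let $\nu>0$ be fixed, $n^{1/4}\log p=o(p)$ and $p=o(n^{3/8})$. If $n^{-1/2}\ll\eta_n\ll(np)^{-4/11}$, the SCB test is consistent against $H_1(\eta_n)$, while every test of degree two and level $\alpha$ has minimal power at most $\alpha+o(1)$.*

*(ii) Let $\nu=0$ and $p=n$. There is an $L_2$-type test of level $\alpha$ that is consistent against $H_1(\eta_n)$ whenever $\sqrt n\,\eta_n\to\infty$. For every sequence $b_n$ with*
$$(\log n/n)^{4/7}\ll b_n\ll n^{-1/2},$$
*it is also consistent against a sequence of bumps of height $\asymp b_n$ and width $\asymp b_n^{1/2}$, with $C^2$ norm at most $B$. The power of the SCB test against these bumps tends to $\alpha$.*

## 5. Discussion

The advantage of the supremum norm against local departures is real, and no choice of weights removes it under the assumptions of Degras (2011). It comes from roughness, heavy tails and measurement error. When these are mild enough, a suitably weighted sum of squares detects local departures at the same rate.

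Our results concern orders of magnitude and say nothing about power at moderate sample sizes. The test attaining (3.1) uses $\beta$, $q$, $A$ and $\nu$. For Gaussian data its level can be guaranteed without them (see Section A.2), but we have not studied adaptation of the rate. The logarithmic exponent in Theorem 2 remains undetermined when $\beta=d/(2k)$ and $k\ne2$.

Finally, the lower bounds do not cover weights or critical values that depend freely on $\overline Y$. Some restriction of this kind is necessary, since otherwise every test could be written in the form (2.3).

## A. Proofs

Let $\mathcal D_\ell$ be the partition of $[0,1]^d$ into $N_\ell=2^{\ell d}$ dyadic cubes. By (A.3) there is $\kappa_0\in(0,1]$ such that each cube of $\mathcal D_\ell$ contains $\asymp p/N_\ell$ design points whenever $2^\ell\le\kappa_0p_*$. Where needed, a function is identified with its vector of values on the grid.

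### A.1 Multiscale coefficients

Let $P_py\in\mathcal M$ be the least squares fit to $y\in\mathbb R^p$, and let $(\varphi_r)$ be a basis of $\mathcal M$. The normalized Gram matrix of this basis on the grid has a nonsingular limit. Therefore
$$\|P_py\|_{C^2}\le C\max_r\Big|\frac1p\sum_j\varphi_r(x_j)y_j\Big|\le\frac Cp\sum_j|y_j|,\qquad\|Pg\|_\infty\le C\int|g|. \tag{1}$$

Let $M_I(y)$ be the average of $y-P_py$ over the design points in the cube $I$. Put $\theta_I=M_I-M_{I'}$, where $I'$ is the parent of $I$, and $\theta_I=M_I$ for $I=[0,1]^d$. These linear forms vanish on $\mathcal M$. Write $\theta_\ell^*(\mu)=\max_{I\in\mathcal D_\ell}|\theta_I(\mu)|$.

**Lemma 1.** *Let $J\ge2$ and $2^J\le\kappa_0p_*$. For $I\in\mathcal D_\ell$ with $\ell\le J$,*
$$\|\theta_I(Z)\|_q\le C_02^{-\ell\beta},\qquad\|\theta_I(\varepsilon_1)\|_2\le C_0\nu(N_\ell/p)^{1/2}.$$
*Moreover,*
$$\|\mu-P\mu\|_\infty\le C\sum_{\ell\le J}\theta_\ell^*(\mu)+C4^{-J}\|\mu\|_{C^2}. \tag{2}$$

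*Proof.* For $\ell\ge1$, $\theta_I(Z)$ is an average of increments of $Z-P_pZ$ between points of the parent cube. The first bound follows from (A.2) and (1), as does the case $\ell=0$. The average of the errors over a cube has variance at most $C\nu^2N_\ell/p$, and the coefficients of $P_p\varepsilon_1$ have variances at most $C\nu^2/p$. This gives the second bound.

Let $g=\mu-P_p\mu$. Then $\mu-P\mu=g-Pg$ and $\|g\|_{C^2}\le C\|\mu\|_{C^2}$, so it suffices to bound $\|g\|_\infty$. By telescoping, $|M_I(\mu)|\le\sum_{\ell\le J}\theta^*_\ell(\mu)$ for $I\in\mathcal D_J$.

On a cube $K\in\mathcal D_{J-2}$, the function $g$ is within $C4^{-J}\|\mu\|_{C^2}$ of an affine function $a$. The oscillation of $a$ on a subcube of level $J$ is a quarter of its oscillation on $K$, hence at most $\frac12\sup_K|a|$. Thus
$$\sup_K|a|\le\sum_{\ell\le J}\theta_\ell^*(\mu)+C4^{-J}\|\mu\|_{C^2}+\tfrac12\sup_K|a|,$$
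and (2) follows. $\square$

From now on, $\sigma_\ell=C_0\{2^{-\ell\beta}+\nu(N_\ell/p)^{1/2}\}$. We shall also use the implication
$$4^{-J}\ge\rho(t,s,\gamma)\quad\Longrightarrow\quad t\Big(\sum_{\ell\le J}2^{\ell s/\gamma}\Big)^\gamma\le C\rho(t,s,\gamma). \tag{3}$$
It holds because the left side of the conclusion is of order $t$, $t(J+1)^\gamma$ or $t2^{Js}$ according as $s<0$, $s=0$ or $s>0$.

### A.2 Upper bounds

**Lemma 2.** *Let $J$ be as in Lemma 1, with $N_J\le n$. For positive weights $w_0,\dots,w_J$, put*
$$\Delta=\Big(\sum_\ell w_\ell^2\sigma_\ell^4N_\ell\Big)^{1/2}+n^{2/q-1}\sum_\ell w_\ell2^{-2\ell\beta}N_\ell,\qquad S(\mu)=\sum_\ell w_\ell\,\theta_\ell^*(\mu)^2 .$$
*There is an $L_2$-type test which, under every law in $\mathcal P(\beta,q)$, has level $\alpha$ and accepts with probability at most $C\{\Delta/(nS(\mu))\}^{1/2}$.*

*Proof.* Let $\xi_i$ be the vector with coordinates $w_\ell^{1/2}\theta_I(Y_i)$, for $I\in\mathcal D_\ell$ and $\ell\le J$. Denote its mean by $\vartheta$ and its covariance by $\Gamma$, and put $\tau_\ell=w_\ell\sigma_\ell^2$. By Lemma 1, $\Gamma$ lies in the closed convex set $\mathcal K$ of positive semidefinite matrices whose diagonal entries of level $\ell$ are at most $\tau_\ell$.

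*Construction.* Take four disjoint groups of $m=\lfloor n/4\rfloor$ curves. From the first two form
$$\widehat\Gamma=\frac1{2m}\sum_{i=1}^m(\xi_i-\xi_{m+i})(\xi_i-\xi_{m+i})^\top .$$
Let $\widetilde\Gamma$ be its projection onto $\mathcal K$ in the Frobenius norm $|\cdot|_F$. Let $Q$ be block diagonal, with one block per level:
$$Q_\ell=\big(\mathbf I+\widetilde\Gamma_{\ell\ell}/\tau_\ell\big)^{-1}.$$
With $\bar\xi_3,\bar\xi_4$ the averages in the last two groups, the statistic is
$$T=m\,\bar\xi_3^\top Q\bar\xi_4=m\big\|\tfrac12(\bar\xi_3+\bar\xi_4)\big\|_Q^2-m\big\|\tfrac12(\bar\xi_3-\bar\xi_4)\big\|_Q^2 .$$
The matrix $Q$, the last term, and the difference between $\overline Y$ and any group average are invariant. Hence rejecting when $T$ exceeds a positive constant is an $L_2$-type test.

*Signal.* The diagonal entries of $Q_\ell^{-1}$ are at most $2$. By the Cauchy–Schwarz inequality, $v^\top Q_\ell v\ge\frac12\max_Iv_I^2$ for every $v$. Thus
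$$\vartheta^\top Q\vartheta\ge S(\mu)/2. \tag{4}$$

*Noise.* Let $D=|Q^{1/2}\Gamma Q^{1/2}|_F$. We claim that $\mathbb ED\le C_1\Delta$. Since $Q\preceq\mathbf I$ and the projection does not increase the distance to $\Gamma$,
$$D\le|Q^{1/2}\widetilde\Gamma Q^{1/2}|_F+|\widehat\Gamma-\Gamma|_F .$$
The first matrix is positive semidefinite, and its diagonal blocks are at most $\tau_\ell\mathbf I$. Its $(\ell,\ell')$ block therefore has operator norm at most $(\tau_\ell\tau_{\ell'})^{1/2}$ and rank at most $\min(N_\ell,N_{\ell'})$. So its squared Frobenius norm is at most
$$\sum_{\ell,\ell'}\tau_\ell N_\ell^{1/2}\,\tau_{\ell'}N_{\ell'}^{1/2}\,2^{-|\ell-\ell'|d/2}\le C\sum_\ell\tau_\ell^2N_\ell\le C\Delta^2 .$$

For i.i.d. elements $X_i$ of a Euclidean space and $1\le r\le2$, symmetrization gives
$$\mathbb E\Big|\frac1m\sum_{i\le m}(X_i-\mathbb EX_i)\Big|\le\frac2m\,\mathbb E\Big(\sum_{i\le m}|X_i|^2\Big)^{1/2}\le2m^{1/r-1}\|X_1\|_r . \tag{5}$$
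Write $\xi_1-\xi_{m+1}=x+e$, where $x$ comes from the processes and $e$ from the errors. By Minkowski's inequality, $|xx^\top|_F=|x|^2$ has $L^{q/2}$ norm at most $C\sum w_\ell2^{-2\ell\beta}N_\ell$. By independence and the normality of $e$, $|xe^\top+ex^\top+ee^\top|_F$ has $L^2$ norm at most $C\sum\tau_\ell N_\ell$. Apply (5) to these two parts, with $r=q/2$ and $r=2$:
$$\mathbb E|\widehat\Gamma-\Gamma|_F\le Cn^{2/q-1}\sum_\ell w_\ell2^{-2\ell\beta}N_\ell+Cn^{-1/2}\sum_\ell\tau_\ell N_\ell .$$
As $\sum N_\ell\le2n$, the last term is at most $C(\sum\tau_\ell^2N_\ell)^{1/2}$. The claim is proved.

*Error probabilities.* Given $Q$, the statistic $T$ has mean $E=m\vartheta^\top Q\vartheta$ and variance
$$D^2+2m\vartheta^\top Q\Gamma Q\vartheta\le D^2+2DE .$$
Reject when $T>C_1\Delta/\alpha$. Under $H_0$ we have $\vartheta=0$ and $\mathbb E|T|\le C_1\Delta$, so the level is at most $\alpha$.

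If $mS(\mu)<4C_1\Delta/\alpha$, the asserted bound on the acceptance probability is trivial. Otherwise (4) shows that acceptance implies $|T-E|\ge E/2$. This has conditional probability at most $2D/E+2(2D/E)^{1/2}$. Use (4) again and take expectations. $\square$

*Remark.* With Gaussian data one may instead reject when $\|\sqrt m\,\bar\xi_3\|_Q$ exceeds $\|(\xi_i-\xi_{i'})/\sqrt2\|_Q$ for each of $\lceil1/\alpha\rceil-1$ disjoint pairs $(i,i')$ from the fourth group. Under $H_0$ all these norms are conditionally i.i.d., so the level is at most $\alpha$ for every covariance. In general their squares have conditional variances at most $2D^2+4DE$, and the mean of the first exceeds the others by $E$. The bound on the acceptance probability is therefore unchanged.

**Upper bound in Theorem 1.** Let $J$ be the largest integer with $4^{-J}\ge\kappa_0^{-2}r_n$. Since $r_n\ge\max(n^{-1/2},p_*^{-2})$, we have $2^J\le\kappa_0p_*$ and $N_J\le n^{d/4}\le n$. Put
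$$u_\ell=\sigma_\ell N_\ell^{1/4},\quad v_\ell=n^{1/q-1/2}2^{-\ell\beta}N_\ell^{1/2},\quad U_1=\Big(\sum_{\ell\le J}u_\ell^{4/3}\Big)^{3/4},\quad U_2=\sum_{\ell\le J}v_\ell,$$
and choose
$$w_\ell^{-1}=u_\ell^{4/3}U_1^{2/3}+v_\ell U_2 .$$
Then $\Delta=(\sum w_\ell^2u_\ell^4)^{1/2}+\sum w_\ell v_\ell^2\le2$ and $\sum w_\ell^{-1}=U_1^2+U_2^2$.

Apply (3) with $(t,s)$ equal to $(n^{-1/2},d/4-\beta)$, $(\nu(np)^{-1/2},3d/4)$ and $(n^{1/q-1},d/2-\beta)$. This gives $U_1+U_2\le C\sqrt n\,r_n$. On $H_1(\eta)$, inequality (2) and the Cauchy–Schwarz inequality yield
$$\eta\le Cr_n\big\{(nS(\mu))^{1/2}+1\big\}.$$
By Lemma 2, the power is at least $1-\alpha$ when $\eta$ is a large multiple of $r_n$. $\square$

**Upper bound in Theorem 2.** The case $k=2$ follows from the preceding bound with $q=4$ and Remark 3.

For general $k$, let $\bar r_{n,k}$ be $r_{n,k}$ with logarithmic exponent $1$, and choose $J$ as above with $\bar r_{n,k}$ in place of $r_n$. Put $u_\ell=\sigma_\ell N_\ell^{1/(2k)}$, $U=\sum_{\ell\le J}u_\ell$ and $\lambda_\ell=u_\ell^{1/(2k)-1}$. By (3), $U\le C\sqrt n\,\bar r_{n,k}$. The seminorm
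$$\mathcal N(y)=\Big(\sum_{\ell\le J}\sum_{I\in\mathcal D_\ell}\{\lambda_\ell\theta_I(y)\}^{2k}\Big)^{1/(2k)}$$
satisfies, by normality and Hölder's inequality respectively,
$$\mathbb E\,\mathcal N(\overline Y-\mu)^{2k}\le Cn^{-k}U,\qquad\sum_{\ell\le J}\theta_\ell^*(\mu)\le U^{1-1/(2k)}\mathcal N(\mu).$$

Draw independent standard normal variables $s_I$ and let $F(y)=\sum_{\ell,I}s_I\{\lambda_\ell\theta_I(y)\}^k$. Given the data, $F(\overline Y)$ is $N(0,\mathcal N(\overline Y)^{2k})$. Reject when $|F(\overline Y)|>C_2(n^{-k}U)^{1/2}$. For large $C_2$ this test has level $\alpha$.

By (2), on $H_1(C_3\bar r_{n,k})$ the ratio $\mathcal N(\mu)/(n^{-k}U)^{1/(2k)}$ is at least $\kappa C_3-C$. The triangle inequality for $\mathcal N$ then gives power at least $1-\alpha$ for large $C_3$. $\square$

### A.3 Localized alternatives

Fix a smooth $\psi\ge0$ with maximum $1$ and compact support in $(0,1/2)\times(0,1)^{d-1}$. Let $h$ equal $1$ on the half of the unit cube where the first coordinate is below $1/2$, and $-1$ on the other half. Let $\psi_I$ and $h_I$ be their copies on the dyadic cube $I$, with the same heights, extended by zero. The Haar functions $h_I$ are orthogonal, with $\int h_I^2=1/N_\ell$ for $I\in\mathcal D_\ell$. Also $h_I\psi_I=\psi_I$.

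Given finitely many amplitudes $a_\ell\ge0$, $\ell\ge\ell_0$, define for $u\in[0,1]^d$
$$g_u=\sum_\ell a_\ell\sum_{I\in\mathcal D_\ell}h_I(u)\,\psi_I .$$
This function is supported in one cube of level $\ell_0$. By (1) we can fix $\ell_0\ge1$ so that $\|g_u-Pg_u\|_\infty\ge\frac12\|g_u\|_\infty$. Moreover $\|g_u\|_{C^2}\le C\sum a_\ell4^\ell$.

The quantity $g_u(u)$ lies in $[0,\sum a_\ell]$, and its integral over $u$ is $c_\psi\sum a_\ell$, where $c_\psi=\int\psi$. Hence the set
$$\mathcal U=\Big\{u:\ g_u(u)\ge\tfrac12c_\psi\sum a_\ell\Big\}$$
has measure at least $c_\psi/2$.

**Lemma 3.** *Let $s\in\mathbb R$, $1<r\le\infty$ and $\gamma=1-1/r$. For all small enough $t,\delta>0$ there are amplitudes $a_\ell=t2^{\ell s}z_\ell$ with $\|(z_\ell)\|_{\ell_r}\le\delta$ such that $\pm g_u\in H_1(\kappa\delta\rho(t,s,\gamma))$ for all $u\in\mathcal U$. If $s>0$, only one level $\ell$ is used, and $4^{-\ell}\asymp\rho(t,s,\gamma)$.*

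*Proof.* If $s<0$, use only $z_{\ell_0}=\delta$. If $s\ge0$, let $L$ be the largest integer with $t2^{L(2+s)}\le1$. For $s>0$ use only $z_L=\delta$. For $s=0$ take $z_\ell=\delta L^{-1/r}$ for $\ell_0\le\ell\le L$. In all cases $\sum a_\ell4^\ell\le C\delta$ and $\sum a_\ell\asymp\delta\rho(t,s,\gamma)$. $\square$

Since $0<\beta<1$ and the $\psi_I$ of one level have disjoint supports, for $i=1,2$ we have
$$\sum_{\ell\ge0}\sum_{I\in\mathcal D_\ell}\big\{2^{-\ell\beta}|\psi_I(x)-\psi_I(x')|\big\}^i\le C\sum_{\ell\ge0}\big\{2^{-\ell\beta}\min(1,2^\ell|x-x'|)\big\}^i\le C|x-x'|^{i\beta}. \tag{6}$$

We also need Theorem 8 of Carbery and Wright (2001). If $X$ has a log-concave law on a Euclidean space and $F$ is a polynomial of degree at most $k$ with $\|F(X)\|_2>0$, then
$$\mathbb P\big(|F(X)|\le x\|F(X)\|_2\big)\le Ckx^{1/k},\qquad x>0, \tag{7}$$
where $C$ is an absolute constant.

### A.4 Lower bound for polynomial tests

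**Lemma 4.** *Let $G$ be a standard normal vector and let $(v_u)$ be a bounded family of vectors. Let $u,u'$ be i.i.d. indices, independent of $G$, and put*
$$\Lambda=\sum_{i=1}^k\sup_u\mathbb E_{u'}|\langle v_u,v_{u'}\rangle|^i .$$
*For any polynomial $F$ of degree at most $k$ and any interval $K$, the probability that exactly one of $F(G)$ and $F(G+v_u)$ lies in $K$ is at most $C\Lambda^{1/(2k+1)}$.*

*Proof.* We may assume $\operatorname{Var}F(G)=1$. The Hermite expansion gives $\mathbb E|\nabla F(G)|^2\le k$. By iteration, the tensor of $i$th derivatives satisfies $\mathbb E|\nabla^iF(G)|^2\le k^i$.

The matrix $\mathbb E_u[v_u^{\otimes i}(v_u^{\otimes i})^\top]$ has the same norm as the integral operator with kernel $\langle v_u,v_{u'}\rangle^i$. By Schur's test this norm is at most $\Lambda$. Taylor's formula now gives
$$\mathbb E\{F(G+v_u)-F(G)\}^2\le k\sum_{i=1}^k\mathbb E\langle\nabla^iF(G),v_u^{\otimes i}\rangle^2\le C\Lambda .$$

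For any $x>0$, the event in the lemma requires that this difference exceed $x$ in absolute value, or that $F(G)$ lie within $x$ of an endpoint $c$ of $K$. Since $\|F(G)-c\|_2\ge1$, (7) bounds its probability by $C\Lambda x^{-2}+Cx^{1/k}$. Take $x=\Lambda^{k/(2k+1)}$. $\square$

**Proof of Theorem 2(i).** Take $\mathbf V=\nu^2\mathbf I$ and
$$Z=\kappa_1\sum_{\ell\ge0}2^{-\ell\beta}\sum_{I\in\mathcal D_\ell}G_I\psi_I,$$
where the $G_I$ are independent standard normal variables. By (6), this law is in $\mathcal G(\beta)$ for small $\kappa_1$. As $\|\max_{I\in\mathcal D_\ell}|G_I|\|_2\le C\sqrt{\ell+1}$, it satisfies (2.2) with every exponent below $\beta$.

For Gaussian data, the centered curves are independent of $\overline Y$ and their law does not involve $\mu$. Condition on them and on the randomization. The $R$ polynomials and intervals are then fixed, and $\sqrt n\,\overline Y$ is distributed as $\sqrt n\,\mu+Z+\varepsilon_1$ on the grid. It suffices to treat each of the three terms of $r_{n,k}$. Below, $u$ and $u'$ are uniform on $\mathcal U$.

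*The grid term.* Some dyadic cube $I$ of side $2^{-\ell}\asymp1/p_*$ contains no design point. The mean $\kappa4^{-\ell}\psi_I$ has separation of order $p_*^{-2}$ and produces the same data as $\mu=0$.

*The roughness term.* Use Lemma 3 with $t=n^{-1/2}$, $s=d/(2k)-\beta$ and $r=2k$. Condition further on $\varepsilon_1$ and on the $G_I$ of unused levels. Replacing $\mu=0$ by $g_u$ shifts $G_I$ by $\kappa_1^{-1}z_\ell N_\ell^{1/(2k)}h_I(u)$. Call this shift $v_u$.

The probability that $u'$ lies in the same cube of level $\ell$ as $u$ is at most $C/N_\ell$. Splitting according to the finest level at which this happens,
$$\mathbb E_{u'}|\langle v_u,v_{u'}\rangle|^i\le C\sum_\ell N_\ell^{i/k-1}y_\ell^i,\qquad y_\ell=\sum_{\ell'\le\ell}z_{\ell'}^2\,2^{-(\ell-\ell')d/k}.$$
Young's inequality gives $\|(y_\ell)\|_{\ell_k}\le C\delta^2$. This bounds the sum by $C\delta^{2k}$ when $i=k$. For $i<k$ the factors $N_\ell^{i/k-1}$ are summable, so the sum is at most $C\delta^{2i}$. Hence $\Lambda\le C\delta^2$.

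By Lemma 4, the probability that any of the $R$ decisions changes is at most $CR\delta^{2/(2k+1)}$. The power, averaged over $u$, is therefore at most $\alpha+CR\delta^{2/(2k+1)}$.

*The error term.* Let $\nu>0$, and let $Z$ be any Gaussian process. Use Lemma 3 with $t=\nu(np)^{-1/2}$ and $s=d/2+d/(2k)$, so that $\rho(t,s,\gamma)$ is the second term of $r_{n,k}$. A single level $\ell$ is used. If $2^\ell>\kappa_0p_*$, this term is $O(p_*^{-2})$ and has already been covered.

Otherwise condition on $Z$ and take $G=\varepsilon_1/\nu$. The shift $v_u=\sqrt n\,(g_u(x_j))_j/\nu$ satisfies
$$|v_u|^2\le\frac{Cna_\ell^2p}{\nu^2N_\ell}\le C\delta^2N_\ell^{1/k}.$$
Shifts belonging to different cubes of level $\ell$ are orthogonal. Again $\Lambda\le C\delta^2$, and we conclude as before. $\square$

Taking $R=1$ and $\delta$ a small constant gives the lower bound in Theorem 2(ii). Since $\mathcal E\subset\mathcal T_2$ and $\mathcal G(\beta)\subset\mathcal P(\beta,q)$, it also gives the first, third and fourth terms of the lower bound in Theorem 1.

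### A.5 Lower bounds from rare curves

**Lemma 5.** *There are $\kappa_2,t_0>0$ with the following property. Fix any noise law and $0<t\le t_0$. Suppose an $L_2$-type test has error probabilities at most $1/10$ at $\mu=0$ and on $H_1(\kappa_2\rho(t,d/2-\beta,1))$. Then there is a function $\zeta$ with $\|\zeta\|_{C^\beta}\le1$ such that the test rejects with probability at least $1/4$ when $\mu=t\zeta$.*

*Proof.* Use the same noise and randomization for every $\mu$. By invariance, the test accepts exactly when $\|\mu-y\|_Q\le c$, for a random triple $(Q,y,c)$ that does not depend on $\mu$.

Take $g_u$ from Lemma 3, with $s=d/2-\beta$, $r=\infty$ and a small constant $\delta$. Let $\kappa_2$ be the resulting constant $\kappa\delta$. Over the same levels put
$$\zeta=\kappa_3\sum_\ell2^{-\ell\beta}\sum_{I\in\mathcal D_\ell}X_I\psi_I,$$
where the $X_I$ are uniform on $[-1,1]$, independent of each other and of everything else. By (6), $\|\zeta\|_{C^\beta}\le1$ for small $\kappa_3$. Orthogonality of the $h_I$ gives, for every $Q$,
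$$\int\|g_u\|_Q^2\,du=\sum_\ell\frac{a_\ell^2}{N_\ell}\sum_{I\in\mathcal D_\ell}\|\psi_I\|_Q^2\le C\delta^2\,\mathbb E_\zeta\|t\zeta\|_Q^2 . \tag{8}$$

The proportion of $u\in\mathcal U$ for which $g_u$ or $-g_u$ is accepted has expectation at most $1/5$. It exceeds $2/3$ with probability at most $3/10$. So with probability at least $3/5$, the mean $0$ is accepted and both $\pm g_u$ are rejected for at least a third of the $u\in\mathcal U$. Fix an outcome in this event, and put $\omega=c^2-\|y\|_Q^2\ge0$.

The parallelogram identity reads
$$\|g-y\|_Q^2+\|{-g}-y\|_Q^2-2c^2=2\big(\|g\|_Q^2-\omega\big).$$
If both $\pm g$ are rejected, then $\|g\|_Q^2>\omega$. If $\|g\|_Q^2>\omega$, then at least one of $\pm g$ is rejected.

The first implication and (8) give $\omega<C\delta^2\mathbb E_\zeta\|t\zeta\|_Q^2$. Apply (7) to the quadratic polynomial $\|t\zeta\|_Q^2$ in the $X_I$. It shows that $\mathbb P_\zeta(\|t\zeta\|_Q^2\le\omega)\le C\delta$, which is at most $1/6$ for small $\delta$.

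By the second implication and the symmetry of $\zeta$, the rejection probability at $t\zeta$, averaged over $\zeta$, is at least $\frac35\cdot\frac56\cdot\frac12=\frac14$. Some realization of $\zeta$ therefore has the required property. $\square$

**End of the proof of Theorem 1.** Let $\pi=1/(2n)$ and $t=\frac12A\pi^{1-1/q}$. Suppose an $L_2$-type test has errors at most $\alpha$ over $\mathcal P(\beta,q)$ at separation $\kappa_2\rho(t,d/2-\beta,1)$. Apply Lemma 5 with $Z=0$ and $\mathbf V=\nu^2\mathbf I$ to obtain $\zeta$. Now consider
$$Z=t(1-b/\pi)\,\zeta,\qquad b\sim\text{Bernoulli}(\pi).$$
This process is centered. It satisfies (A.2) because $\|1-b/\pi\|_q\le2\pi^{1/q-1}$.

With probability at least $1/2$, all $n$ copies of $b$ vanish. On that event, data with $\mu=0$ are distributed as data with $\mu=t\zeta$ and $Z=0$. The type I error is thus at least $1/8>\alpha$, a contradiction. Since $t\asymp n^{1/q-1}$, this gives the second term of (3.1). $\square$

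**Proof of Theorem 3.** Suppose such a sequence of tests exists. We construct increasing sample sizes $n_m$ and processes
$$Z^{(m)}=Z^{(m-1)}+t_m(1-b_m/\pi_m)\zeta_m,\qquad\pi_m=2^{-m}/n_m,\quad t_m=2^{-m}\pi_m^{1/2}.$$
Here the $b_m$ are independent Bernoulli$(\pi_m)$ variables, independent of $Z^{(0)}$, and $\|\zeta_m\|_{C^\beta}\le1$.

Given $Z^{(m-1)}$, which satisfies (2.2), both errors are at most $1/10$ for all large $n$. For fixed $m$, $t_m$ is a constant multiple of $n_m^{-1/2}$. Hence $\eta_{n_m}\le\kappa_2\rho(t_m,d/2-\beta,1)$ for large $n_m$. Lemma 5 then provides $\zeta_m$ such that, with sample size $n_m$ and process $Z^{(m-1)}$, the rejection probability at $\mu=t_m\zeta_m$ is at least $1/4$.

For each outcome the set of rejected means is open. By Fatou's lemma, the rejection probability is lower semicontinuous in $\mu$. It is therefore at least $1/5$ within some uniform distance $\delta_m>0$ of $t_m\zeta_m$. When choosing $n_m$, we also require $t_m\le2^{-m}\min_{i<m}\delta_i$.

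The $m$th summand has $C^\beta$ norm at most $2^{-m}$ in $L^2$. Thus $Z=\lim Z^{(m)}$ exists and belongs to the class in the theorem. Take $\mu=0$ and $n_m$ copies of $Z$. With probability at least $1-2^{1-m}$, all copies of all $b_i$ with $i\ge m$ vanish. On this event the data are distributed as those with process $Z^{(m-1)}$ and mean $\sum_{i\ge m}t_i\zeta_i$. This mean is within $\delta_m$ of $t_m\zeta_m$. The upper limit of the type I error is therefore at least $1/5>\alpha$, a contradiction. $\square$

### A.6 Proof of Corollary 2

Part (i) follows from the last sentence of Theorem 2(i), with $k=2$ and $\delta\to0$, and from the result of Degras (2011) stated in Section 4.1.

For (ii), use Lemma 2 with $\beta=1/2$, $q=4$, a suitable $A$, the largest admissible $J$, and $w_\ell=2^{\ell/2}/(\ell+1)$. Then $2^J\asymp n$, and both $\Delta$ and $\sum w_\ell^{-1}$ are bounded. By (2), $nS(\mu)\to\infty$ uniformly on $H_1(\eta_n)$ when $\sqrt n\,\eta_n\to\infty$. This proves the first claim.

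Next let $\mu_n=a\psi_I$, where $I\in\mathcal D_\ell$, $4^{-\ell}\asymp b_n$ and $a=\kappa4^{-\ell}$. For a large constant $L$, there is an interval $I_1\in\mathcal D_{\ell+L}$ on which $\psi_I\ge1/2$. Let $I_2$ be its ancestor of level $\ell-L$. By (1) and (A.3),
$$M_{I_1}(\mu_n)-M_{I_2}(\mu_n)\ge a\big(\tfrac12-C2^{-L}-C2^{-\ell}\big)\ge a/4 .$$
So one of the $2L$ intermediate coefficients is at least $a/(8L)$. As $\ell+L\le J$ for large $n$,
$$nS(\mu_n)\ge\kappa\,nb_n^2\,2^{\ell/2}/\ell\ge\kappa\,nb_n^{7/4}/\log n\to\infty,$$
and the test is consistent against $\mu_n$.

The SCB statistic is $\sqrt n$ times the supremum of the locally linearly smoothed residuals, divided by their estimated standard deviation. That estimate and the critical value are invariant, and the smoothing weights have bounded absolute sums. Adding $\mu_n$ thus changes the statistic by $O_P(\sqrt n\,b_n)=o_P(1)$. Its limit law under $H_0$ is continuous, so its power tends to $\alpha$. $\square$
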